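# Exact performance limits of constrained residual reinforcement learning on damped linear drivetrains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained residual reinforcement learning (CRRL), an agent may change the output of a PI speed controller by at most a fraction $\beta<1$. We determine how much any such agent can gain or lose. The setting is a linear drivetrain with collocated motors and sensors, any number of axes and flexible modes, a bounded load, and damping at least $k_I/k_P$ times the inertia. Let $\rho$ be the ratio of the RMS integral term to the RMS proportional term without the agent. Every policy multiplies the RMS speed error by a factor between $(1-\beta\sqrt{1+\rho^2})/(1-\beta^2)$ and $(1+\beta\sqrt{1+\rho^2})/(1-\beta^2)$. We also find the largest possible advantage of learning over multiplying both gains by $1+\beta$. When the integral term is negligible, it is a fraction $\beta/(2+2\beta)$ of the mean squared error, always less than a quarter. A rigid shaft with a periodic load approaches these limits. Approximate versions hold for nonlinear cranks with small speed ripple and a dominant proportional gain. The damping condition cannot be dropped: on an undamped two-mass drivetrain, any $\beta>0$ can give an arbitrarily large improvement.

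**Index Terms:** mechatronics, motion control, residual reinforcement learning, performance limits, passivity.

## I. Introduction

Industrial drivetrains are commonly held at speed by PI controllers, which leave a ripple when the load varies over a cycle. Residual reinforcement learning adds a learned correction to an existing controller [2], [3]. Staessens, Lefebvre and Crevecoeur [1] proposed to confine this correction to a fraction $\beta$ of the controller output. On a slider-crank with $\beta=0.2$, their agent lowered the mean absolute speed error of a moderately tuned controller by about 13%. For the best tuned controller they report about 5%.

These figures leave two questions open. Could a better learning algorithm obtain much more under the same constraint? And how much of the improvement needs learning, given that a constant action already retunes the controller?

Existing analyses mainly address safety. The Lyapunov estimates in [1] bound the error from above, as does the recent certificate of Kim et al. [4]. Cheng et al. [5] bound the bias that a control prior introduces into the policy. Nobar et al. [6] bound the error of a class of PI controllers from below, whereas our question concerns the loop with the agent included. For a specified plant and disturbance model, limits on constrained control can be computed numerically [9], [10]. To our knowledge, no sharp limit for CRRL is known that avoids such a model.

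This paper gives such limits in terms of two RMS values from one run without learning. Our tools are classical: sector and integral quadratic constraints [7], [8], and a storage function of the Slotine–Li type [12]. Without integral action, our first inequality is the small-gain estimate, and our second reflects the known geometry of products of firmly nonexpansive maps [11]. The integrator changes the problem because it carries torque, and so gives the agent authority, at no cost in speed error. We account for this authority exactly and show that a real scalar action suffices to approach the resulting bounds.

The paper makes four contributions.

- It gives the exact range of the RMS speed error over all policies and all sufficiently damped linear drivetrains, for every $\beta<1$ (Theorems 1 and 3).
- It gives the exact advantage of learning over retuning in the same class (Theorems 2 and 3).
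- For nonlinear cranks, it gives approximate RMS limits under PI control and a limit on the mean absolute error under proportional control (Theorems 4 and 5).
- It shows that, without damping, an agent can escape the limit on improvement by keeping the integrator wound up (Theorem 6).

The limits apply to every policy, including one that knows the plant and the future load.

## II. Methodology

### A. Constrained Residual Reinforcement Learning

Let $e\in\mathbb R^n$ be the position error and $\dot e$ the speed error. The base controller has output

$$y=-k_P\dot e-k_Ie,\qquad k_P>0,\quad k_I\ge0,\quad \lambda=k_I/k_P .$$

We write $u$ for the applied torque and $|\cdot|$ for the Euclidean norm.

*1) Absolute CRRL:* The agent may apply any torque with $|u-y|\le\beta_a$.

*2) Relative CRRL:* In [1], $u=(1+\beta\pi)y$ with an action $\pi\in[-1,1]$. We allow any measurable torque with

$$|u-y|\le\beta|y|,\qquad 0<\beta<1. \tag{1}$$

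This includes a separate action for each axis. A *run* is a closed-loop trajectory satisfying (1), from any initial state.

### B. Drivetrains and reference runs

In deviations from the desired motion, the drivetrain is

$$M\ddot\xi+D\dot\xi+K\xi=Bu-d(t),\qquad e=B^\top\xi . \tag{2}$$

The matrices are constant, with $M\succ0$ and $D,K\succeq0$ symmetric. The dimension of $\xi$ is arbitrary. The load $d$ is bounded and measurable, and it is the same in all runs being compared. The *damping condition* is

$$D\succeq\lambda M. \tag{3}$$

It holds automatically when $k_I=0$.

We use two reference runs: the *base run* $u=y$, with index $0$, and the *retuned run* $u=(1+\beta)y$, with index $+$. Put $\|f\|_T^2=T^{-1}\int_0^T|f|^2dt$. For the reference run in use, indexed by $*$, we assume that $y_*$ is bounded and that the limits

$$E_*=\lim_{T\to\infty}\|\dot e_*\|_T>0,\qquad \rho_*=\lim_{T\to\infty}\frac{\|k_Ie_*\|_T}{\|k_P\dot e_*\|_T}$$

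exist, as they do in a periodic steady state with nonzero ripple. For the agent's run, $E$ denotes any limit point of $\|\dot e\|_T$. Thus $E^2$ is, up to a constant, the long-run average of the training loss in [1].

### C. Closed-loop performance limits using a PI base controller

**Theorem 1.** *Under (2) and (3), every run has bounded torque and speed error, and*

$$\frac{1-\beta\sqrt{1+\rho_0^2}}{1-\beta^2}\;\le\;\frac{E}{E_0}\;\le\;\frac{1+\beta\sqrt{1+\rho_0^2}}{1-\beta^2}. \tag{4}$$

The proof is in Appendix B. The RMS torque of the base run is $u_{\rm rms}=k_PE_0\sqrt{1+\rho_0^2}$, so (4) can also be written as

$$\big|(1-\beta^2)E-E_0\big|\le\beta\,u_{\rm rms}/k_P .$$

In particular, removing the ripple completely requires $\beta\ge k_PE_0/u_{\rm rms}$.

**Theorem 2.** *Under (2) and (3), every run satisfies*

$$1-\frac{E^2}{E_+^2}\le\frac{\beta}{2(1+\beta)}+\frac{\beta\rho_+^2}{2(1-\beta)}. \tag{5}$$

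*More precisely, $E/E_+\ge F(\beta,\rho_+)$, where*

$$F(\beta,\rho)=\begin{cases}\sqrt{1-\dfrac{\beta}{2(1+\beta)}-\dfrac{\beta\rho^2}{2(1-\beta)}}&\text{if }\sqrt{1+\rho^2}\le\dfrac2{1+\beta},\\[3mm] \max\Big\{0,\ \dfrac{1-\beta\sqrt{1+\rho^2}}{1-\beta}\Big\}&\text{otherwise.}\end{cases}$$

This is also proved in Appendix B. Neither (4) nor $F$ can be improved, even for one rigid axis.

**Theorem 3.** *Fix $k_P,k_I>0$, $\beta\in(0,1)$ and $\rho\ge0$. Consider rigid shafts $M\ddot e+\lambda M\dot e=u-d(t)$ with smooth periodic loads and smooth periodic actions $\pi(t)\in[-1,1]$.*

*(a) Every nonnegative number allowed by (4) with $\rho_0=\rho$ is the limit of $E/E_0$ along a sequence of such examples with $\rho_0\to\rho$.*

*(b) There is a sequence of such examples with $\rho_+\to\rho$ and $E/E_+\to F(\beta,\rho)$.*

The examples are constructed in Appendix C.

## III. Results and Discussion

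### A. Slider-crank linkage

A crank with angle $\psi$ and speed $\omega$ obeys

$$m(\psi)\dot\omega+\tfrac12m_\psi(\psi)\,\omega^2+\ell(\psi,\omega)=u, \tag{6}$$

where $m>0$ is continuously differentiable, $\ell$ is continuous, and both are periodic in $\psi$. The speed error is $\dot e=\omega-\omega_d$, with a constant reference $\omega_d>0$.

**Theorem 4.** *For each $\beta\in(0,1)$ there are $\varepsilon_\beta,C_\beta>0$ with the following property. Let $\varepsilon\le\varepsilon_\beta$. Suppose that the agent's run and the reference run of (6) have bounded torque and satisfy $|\omega-\omega_d|\le\varepsilon\omega_d$. Suppose also that $\ell$ is $b$-Lipschitz in $\omega$ on this range, and that*

$$\omega_d\max|m_\psi|+\lambda\max m+b\le\varepsilon k_P. \tag{7}$$

*Then (4) holds with $\beta+C_\beta\varepsilon$ in place of $\beta$ in the numerators, and (5) holds with $C_\beta\varepsilon(1+\rho_+^2)$ added to the right side.*

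For the mean absolute error under proportional control, no smallness is needed.

**Theorem 5.** *Let $k_I=0$, and let $\ell$ be nondecreasing in $\omega$. Suppose that the agent's run and the base run of (6) have positive bounded speed and $\psi\to\infty$. Let $A$ and $A_0$ be their long-run averages of $|\dot e|$ with respect to the angle, taken along a common sequence of angles. Then*

$$\frac{A_0}{1+\beta}\le A\le\frac{A_0}{1-\beta}.$$

Both proofs are in Appendix D. At $\beta=0.2$, Theorem 5 allows a reduction of at most 16.7%. The 13% measured in [1] is close to this. The comparison is only indicative, because that experiment uses integral action and averages over time.

### B. Size of the limits

Table I evaluates Theorems 1 and 2. Each entry refers to the RMS speed error, and $\rho$ is measured in the corresponding reference run.

**Table I. Exact limits for $\beta=0.2$.**

| $\rho$ | Largest reduction from base run | Largest increase from base run | Largest reduction from retuned run |
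|---|---|---|---|
| 0 | 16.7% | 25.0% | 4.3% |
| 0.5 | 19.1% | 27.5% | 5.9% |
| 1 | 25.3% | 33.6% | 11.0% |
| 2 | 42.4% | 50.8% | 30.9% |

When the integrator carries little torque, the constant action $\pi=1$ is nearly optimal. Widening the tube does little to change this: at $\rho_+=0$, no policy beats that action by a quarter of the mean squared error, for any $\beta<1$. In this class, a larger benefit from learning requires a loaded integrator, and $\rho_+$ reveals this before training.

With $k_I=0$, Theorem 2 also applies to a semi-active damper adjustable in $[c_{\min},c_{\max}]$, with $c_{\min}>0$, on a structure (2). No switching law brings the mean squared velocity across the damper below $(3+c_{\min}/c_{\max})/4$ times its value at the fixed setting $c_{\max}$.

### C. Relative versus absolute constraints

For absolute CRRL under (2) and (3), Appendices B and C give the sharp bound

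$$|E-E_0|\le\beta_a/k_P. \tag{8}$$

Choose $\beta_a$ so that (4) and (8) guarantee the same worst case $E_{\max}$. The best cases, when positive, are then $2E_0-E_{\max}$ for the absolute constraint and $2E_0/(1-\beta^2)-E_{\max}$ for the relative one.

Over this class, the relative constraint therefore has the slightly worse extremes. This is compatible with the advantage observed in [1], which concerns one load profile and random exploration.

### D. The role of the damping condition

Condition (3) says that the integrator is slow compared with the viscous decay. Take the gains $k_P=1.4$, $k_I=0.1$ of [1], and read its friction coefficient $0.0047$ as viscous damping in SI units. A rigid shaft then satisfies (3) up to an inertia of $0.065\ \mathrm{kg\,m^2}$. Some condition of this kind is necessary.

**Theorem 6.** *For all $k_P,k_I>0$, $\beta\in(0,1)$ and $\delta>0$, there are a two-mass drivetrain (2) with $D=0$, a continuous periodic load and a run such that $\rho_0<\delta$ and $E<\delta E_0$.*

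In the example (Appendix E), the agent sustains a very slow oscillation of a flywheel against the integrator. This costs almost no speed error. It keeps $|y|$ large most of the time, so the tube is wide enough to cancel a fast load.

## IV. Conclusions and Future Work

For linear drivetrains satisfying (3), two RMS measurements determine the best and worst outcomes of relative CRRL over the class. The same measurements on the retuned loop determine how much learning can add.

The exact results assume collocation and exclude delay and measurement noise. For cranks, the RMS limits carry an error of order $\varepsilon$ whose constant we have not evaluated. Sharp limits for nonlinear multi-joint mechanisms, and for the mean absolute error with integral action, remain open.

## Appendix A. Three inequalities for a pair of runs

Fix a sequence $T_j\to\infty$ that realizes the limit point $E$. After passing to a subsequence,

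$$\langle f,g\rangle=\lim_j T_j^{-1}\int_0^{T_j}f\cdot g\,dt$$

exists for the finitely many bounded signals used below. This is a positive semidefinite inner product, with seminorm $\|\cdot\|$. Signals that tend to zero have seminorm zero.

Split a bounded signal into a low-pass and a high-pass part:

$$f^L(t)=\lambda\int_0^t\exp(-\lambda(t-t'))f(t')\,dt',\qquad f^H=f-f^L .$$

If $\lambda>0$, then $\dot f^L=\lambda f^H$, so $f^L\cdot g^H+f^H\cdot g^L$ is the derivative of the bounded function $f^L\cdot g^L/\lambda$. If $\lambda=0$, then $f^L=0$. In both cases

$$\langle f,g\rangle=\langle f^L,g^L\rangle+\langle f^H,g^H\rangle. \tag{9}$$

The integral term $z=-k_Ie$ satisfies $\dot z=\lambda(y-z)$. Hence, up to decaying terms,

$$y^L=-k_Ie,\qquad y^H=-k_P\dot e. \tag{10}$$

Let the reference run have $u_*=ay_*$, where $a\in\{1,1+\beta\}$. Write

$$Y=y^H,\quad U=u^H,\quad Z=y^L,\quad V=u^L,\quad Y_*=y_*^H,\quad Z_*=y_*^L .$$

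Put $c=1-\beta^2$ and

$$Q(f,g)=\beta^2\|f\|^2-\|g-f\|^2=2\langle f,g\rangle-\|g\|^2-c\|f\|^2 .$$

**Lemma 1.** *Under (2) and (3), every run has bounded $y$, $u$ and $\dot e$, and*

$$Q(Y,U)+Q(Z,V)\ge0, \tag{11}$$

$$\langle U-aY_*,\,Y-Y_*\rangle\le0, \tag{12}$$

$$\langle V-aZ_*,\,Z-Z_*\rangle\le0. \tag{13}$$

*Proof.* First consider (2) with $d=0$ and $u=y+w$, where $w$ is an arbitrary input. Put $\sigma=\dot\xi+\lambda\xi$, so that $y=-k_PB^\top\sigma$. By (3),

$$S=\tfrac12\sigma^\top M\sigma+\tfrac12\xi^\top\big(K+\lambda(D-\lambda M)\big)\xi\ge0,$$

$$\dot S=\sigma^\top Bu-\dot\xi^\top(D-\lambda M)\dot\xi-\lambda\xi^\top K\xi\le-\,y\cdot(y+w)/k_P .$$

For $w=0$, the output $y$ is therefore square integrable. Being an exponential polynomial, it decays exponentially. In particular, so does the impulse response $h$ from $w$ to $y$. From the zero initial state we obtain

$$\int_0^T(h*w)\cdot(h*w+w)\,dt\le0\quad\text{for all } w,\ T. \tag{14}$$

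Thus convolution with $h$ has $L^2$ gain at most one.

Now return to the two runs, and put $w=u-y$ and $w_*=u_*-y_*$. The load cancels in their difference, so

$$y-y_*=h*(w-w_*)+\text{a decaying term}. \tag{15}$$

Hence $y$ equals $h*w$ plus a bounded signal, and $|w|\le\beta|y|$. For small $\mu>0$, the kernel $\exp(\mu t)h(t)$ is square integrable and has $L^2$ gain below $1/\beta$. It follows that the $L^2(0,T)$ norms of $\exp(\mu t)y$ and $\exp(\mu t)w$ are $O(\exp(\mu T))$. By Cauchy–Schwarz, $h*w$ is bounded. So are $y$, $u$ and, by (10), $\dot e$.

Constraint (1) gives $Q(y,u)\ge0$, which is (11) by (9). Both filters commute with convolution. Applying (14) to the inputs $(w-w_*)^H$ and $(w-w_*)^L$, and using (15), gives (12) and (13). ∎

## Appendix B. Proof of Theorems 1 and 2

By (10),

$$x:=\|Y\|=k_PE,\qquad P:=\|Y_*\|=k_PE_*,\qquad I:=\|Z_*\|=\rho_*P .$$

The next lemma bounds the authority that the agent can draw from the integrator.

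**Lemma 2.** $\ -Q(Y,U)\le a^2\beta^2I^2/c$.

*Proof.* Put $V_*=aZ_*$, and write $V=V_*+f$ and $Z=V_*/c+g$. Expanding gives

$$Q(Z,V)=\frac{\beta^2}{c}\|V_*\|^2+\frac{2\beta^2}{c}\langle f,V_*\rangle+2\langle f,g\rangle-\|f\|^2-c\|g\|^2 .$$

Inequality (13) reads $\frac{a-c}{ac}\langle f,V_*\rangle\le-\langle f,g\rangle$. With $\gamma=a\beta^2/(a-c)$, we get

$$Q(Z,V)\le\frac{\beta^2}{c}\|V_*\|^2+2(1-\gamma)\langle f,g\rangle-\|f\|^2-c\|g\|^2 .$$

Here $\gamma=1$ if $a=1$, and $\gamma=\beta$ if $a=1+\beta$. In both cases $(1-\gamma)^2\le c$, so the last three terms have a nonpositive sum. Now apply (11). ∎

*Proof of Theorem 1.* Take $a=1$. Inequality (12) says that $\|Y-Y_*\|^2\le\langle Y-U,Y-Y_*\rangle$. Together with Lemma 2, this gives

$$(x-P)^2\le\|Y-Y_*\|^2\le\|U-Y\|^2\le\beta^2x^2+\beta^2I^2/c. \tag{16}$$

Multiplying by $c$ and rearranging yields $(cx-P)^2\le\beta^2(P^2+I^2)$, which is (4). ∎

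For absolute CRRL, boundedness follows directly from (15), and (12) is unchanged. By (9), $\|U-Y\|\le\|u-y\|\le\beta_a$. The first two inequalities of (16) then prove (8).

*Proof of Theorem 2.* Take $a=1+\beta$, and put

$$s=\frac{2\beta}{1+\beta},\qquad r=1-s,\qquad W=Y-U/a,\qquad q=\beta^2I^2/c .$$

Since $Q(Y,U)=a^2\langle sY-W,W\rangle$, Lemma 2 becomes

$$\|W\|^2-s\langle Y,W\rangle\le q. \tag{17}$$

By (12), $G:=\langle Y-W-Y_*,Y-Y_*\rangle\le0$. For $0<\theta<1$, expansion verifies the identity

$$x^2-\langle Y,W\rangle+\frac{\|W\|^2}{4\theta}-(1-\theta)P^2+\frac{1-\theta}{\theta}G=\frac1\theta\Big\|Y-\frac W2-(1-\theta)Y_*\Big\|^2. \tag{18}$$

Combining it with (17) gives

$$(1-\theta)P^2\le x^2+\frac q{4\theta}-\Big(1-\frac s{4\theta}\Big)\langle Y,W\rangle. \tag{19}$$

The choice $\theta=s/4$ yields $(1-s/4)P^2\le x^2+q/s$. This is (5), and it proves the first branch of $F$.

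For the second branch, suppose that $N:=\sqrt{P^2+I^2}>2P/(1+\beta)$. Put $\bar x=(P-\beta N)/(1-\beta)$, so that $\bar x<P/(1+\beta)$. Assume for a contradiction that $0\le x<\bar x$.

Let $\zeta(x)=\sqrt{q+s^2x^2/4}-sx/2$ be the positive root of $\zeta^2+sx\zeta=q$. The function $\zeta(x)$ decreases, while $x+\zeta(x)$ strictly increases. Direct substitution gives $(P-\bar x)(P-r\bar x)=q$, so $\zeta(\bar x)=P-\bar x>\beta\bar x$. Therefore $\zeta=\zeta(x)$ satisfies

$$\zeta>\beta x,\qquad x+\zeta<P .$$

Inequality (17) places $W$ in the ball with centre $sY/2$ and radius $\zeta+sx/2$. Thus $-\langle Y,W\rangle\le x\zeta$. Take $\theta=\zeta/(2x+2\zeta)$. Since $\zeta>\beta x$, we have $4\theta>s$, and (19) gives

$$(1-\theta)P^2\le x^2+x\zeta+\frac{\zeta^2}{4\theta}=(1-\theta)(x+\zeta)^2 .$$

This contradicts $x+\zeta<P$. ∎

## Appendix C. Proof of Theorem 3

We prescribe the agent's run and solve for the load. Let $\eta$ and $\alpha$ be smooth 1-periodic functions with $1-\beta\le\alpha\le1+\beta$. Choose $\tau,t_0>0$ and set $M=ak_P\tau t_0$. Let $e$ be the periodic solution of $-k_P\dot e-k_Ie=\eta(t/t_0)$.

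The shaft equation is $-M\dot y/k_P=u-d$. It is satisfied by

$$y=\eta,\qquad u=\alpha\eta,\qquad d=\alpha\eta+a\tau\eta',$$

all evaluated at $t/t_0$. Under this load, the reference output converges to $\eta_*(t/t_0)$, where

$$\eta_*=\eta-L_\tau\big[(1-\alpha/a)\eta\big] \tag{20}$$

and $L_\tau$ is the inverse of $f\mapsto f+\tau f'$ on 1-periodic functions.

As $t_0\to0$, the low-pass part of each periodic signal tends to its mean. Hence

$$\frac E{E_*}\to\frac{\operatorname{sd}\eta}{\operatorname{sd}\eta_*},\qquad \rho_*\to\frac{|\operatorname{mean}\eta_*|}{\operatorname{sd}\eta_*}, \tag{21}$$

where sd is the standard deviation over a period. These means and deviations are continuous under bounded almost everywhere convergence of $\eta$ and $\alpha$, so we may use step functions. By Fourier series, $L_\tau$ is compact on $L^2(0,1)$ and tends strongly to the identity as $\tau\to0$. It suffices to treat $\rho>0$, since a diagonal sequence then gives $\rho=0$.

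*Part (a) and the second branch of (b).* Fix $0<p<1/2$. Set $(g,\varsigma)=(1/p,\,1)$ on $[0,p)$ and $(g,\varsigma)=(1/(1-p),\,-1)$ on $[p,1)$. Then

$$\frac{\operatorname{mean}g}{\operatorname{sd}g}=\frac{2\sqrt{p(1-p)}}{1-2p},$$

and we choose $p$ so that this equals $\rho$. Both $\varsigma g$ and $g-\operatorname{mean}g$ have mean zero, are constant on the two intervals, and are positive on the first. Comparing their norms gives

$$\varsigma g=\sqrt{1+\rho^2}\,(g-\operatorname{mean}g).$$

For $\kappa\in[-1,1]$, set $\alpha=c/(1+\kappa\beta\varsigma)\in[1-\beta,1+\beta]$ and $\eta=ag/\alpha$. As $\tau\to0$, (20) gives $\eta_*\to g$, and

$$\frac{\operatorname{sd}\eta}{\operatorname{sd}g}=\frac{a\,\big|1+\kappa\beta\sqrt{1+\rho^2}\big|}{1-\beta^2}.$$

Varying $\kappa$ proves (a) when $a=1$, and the second branch of (b) when $a=1+\beta$.

The same limit shows that (8) is sharp. Take $u=g$ to be a symmetric square wave plus a constant, and take $\eta=g+\kappa\beta_a\operatorname{sgn}(g-\operatorname{mean}g)$.

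*The first branch of (b).* Let $a=1+\beta$, with $s$ and $r$ as in Appendix B. This branch is the range $\rho^2\le r(2+r)$. Fix $0<p\le(2+r)/(2+2r)$, and put

$$X=\frac1p\mathbf 1_{[0,p)},\qquad H=\frac{4-s}{p}-2(2-s)\ge\frac1p .$$

Divide $[0,p)$ into $j$ equal cells. Let $W_j=H$ on the first fraction $1/(pH)$ of each cell, and let $W_j=0$ elsewhere in $[0,1)$. Define $\eta$ by

$$s\eta=2W_j-(4-s)X+2(2-s).$$

Where $W_j=H$ we have $s\eta=H$, and there we set $\alpha=1-\beta$. Elsewhere we set $\alpha=1+\beta$. Then $(1-\alpha/a)\eta=W_j$ everywhere.

As $j\to\infty$, $W_j$ converges weakly to $X$. Letting first $j\to\infty$ and then $\tau\to0$ therefore gives $L_\tau W_j\to X$ in $L^2$. In (21) we may thus use

$$s\eta_*=2W_j-4X+2(2-s).$$

For every $j$, both $W_j$ and $X$ have mean one, and

$$v:=\operatorname{var}W_j=H-1,\qquad \operatorname{var}X=\operatorname{cov}(W_j,X)=\frac1p-1=\frac{v+r}{4-s}.$$

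It follows that

$$\operatorname{mean}(s\eta_*)=2r,\qquad \operatorname{var}(s\eta_*)=4v,\qquad \operatorname{var}(s\eta)=4v-s(v+r).$$

As $p$ varies, $v$ covers $[r/(2+r),\infty)$, so we can choose $r^2/v=\rho^2$. Then $\rho_+\to\rho$ and

$$\frac{E^2}{E_+^2}\to1-\frac s4-\frac{s\rho^2}{4r}=F(\beta,\rho)^2.\qquad∎$$

## Appendix D. Proof of Theorems 4 and 5

We compare the two runs at equal angles. Equation (6) is the energy balance

$$\frac{d}{d\psi}\big(\tfrac12m\omega^2\big)=u-\ell(\psi,\omega). \tag{22}$$

*Proof of Theorem 4.* Use $\vartheta=\psi/\omega_d$ in place of time in the averages and filters of Appendix A. A prime now denotes $d/d\vartheta$. Relations (9) and (11) remain exact.

Put $x=k_PE$, $P=k_PE_*$, $I=\rho_*P$ and $R=x+P+I$. Implied constants depend only on $\beta$, and $f\approx g$ means $\|f-g\|=O(\varepsilon R)$.

Since $dt/d\vartheta=\omega_d/\omega=1+O(\varepsilon)$, RMS values in time and in angle agree up to a factor $1+O(\varepsilon)$. The integral term satisfies $z'=\lambda(y-z+f)$ with $|f|=O(\varepsilon)k_P|\dot e|$. Both filters are contractions by (9). Hence $Z\approx-k_Ie$ and $Y\approx-k_P\dot e$, and likewise for the reference run. In particular, $\|Y\|$, $\|Y_*\|$ and $\|Z_*\|$ differ from $x$, $P$ and $I$ by $O(\varepsilon R)$.

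Let $\chi=(\omega^2-\omega_*^2)/(2\omega_d)$. By (22) and (7),

$$Y-Y_*\approx-k_P\chi,\qquad u-u_*\approx(m\chi)'.$$

Up to a decaying term, $((m\chi)')^L=\lambda(m\chi)^H$, which is $\approx0$ by (7). Therefore

$$V\approx aZ_*,\qquad U-aY_*\approx(m\chi)'.$$

Completing the square in $Z$ gives $Q(Z,V)\le\beta^2\|V\|^2/c$. With (11), this proves Lemma 2 up to an error $O(\varepsilon R^2)$. It also gives $\|U\|=O(R)$.

Next, $(m\chi)'\chi=\frac12(m\chi^2)'+\frac12\omega_dm_\psi\chi^2$, and the first term averages to zero. Thus

$$\langle U-aY_*,Y-Y_*\rangle=-\tfrac12k_P\omega_d\langle m_\psi\chi,\chi\rangle+O(\varepsilon R^2)=O(\varepsilon R^2).$$

So (12) holds up to the same error.

For $a=1$, this gives $\|Y-Y_*\|^2\le\|U-Y\|^2+O(\varepsilon R^2)$. As in (16), we obtain

$$(cx-P)^2\le\beta^2(P^2+I^2)+O(\varepsilon R^2).$$

For small $\varepsilon$ this forces $R^2=O(P^2+I^2)$, and the first claim follows.

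For $a=1+\beta$, identity (18) with $\theta=s/4$ gives $(1-s/4)P^2\le x^2+q/s+O(\varepsilon R^2)$. If $x\ge P$, the second claim is trivial. Otherwise $R^2=O(P^2+I^2)$, and it follows. ∎

*Proof of Theorem 5.* This is the $L^1$ contraction argument for order-preserving dynamics [13]. The difference $\Delta=\frac12m(\omega^2-\omega_0^2)$ has the sign of $\omega-\omega_0$. By (22), (1) and the monotonicity of $\ell$,

$$\frac{d|\Delta|}{d\psi}\le-k_P|\omega-\omega_0|+\beta k_P|\dot e|$$

almost everywhere. Since $\Delta$ is bounded, averaging gives $|A-A_0|\le\beta A$. ∎

## Appendix E. Proof of Theorem 6

Fix $\Omega>\lambda/\delta$, and let $\nu=\Omega/j$ for a large integer $j$. Consider

$$\ddot e+k_I(e-\xi_2)=u-d,\qquad m_2\ddot\xi_2+k_I(\xi_2-e)=0,$$

with $\kappa=2-\nu^2/k_I$ and $m_2=k_I(\kappa-1)/(\kappa\nu^2)>0$. The motion $e=\cos\nu t$, $\xi_2=\kappa e$ solves these equations provided that $u-d=-k_Ie$.

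Along this motion, $y$ is a sinusoid of amplitude at least $k_I$. Let $w_1=\frac\beta2y\sin\Omega t$, and let $w_2$ be $k_P\dot e$ clipped to $[-\frac\beta2|y|,\frac\beta2|y|]$. Define

$$u=y+w_1+w_2,\qquad d=w_1+d_2,\qquad d_2=w_2-k_P\dot e .$$

Then (1) holds, $u-d=-k_Ie$, and $d$ is a continuous periodic function of time. This run has $E=\nu/\sqrt2\to0$ as $j\to\infty$.

The base loop is asymptotically stable. Indeed, without load its total energy, including $\frac12k_Ie^2$, decreases at rate $k_P\dot e^2$, and $\dot e\equiv0$ forces the zero state. Its response from $-d$ to $\dot e$ at frequency $\phi$ is $1/(k_P+i\Xi(\phi))$, where

$$\Xi(\phi)=\phi-\frac{k_I}{\phi}+\frac{m_2k_I\phi}{k_I-m_2\phi^2}.$$

The gain is thus at most $1/k_P$.

The signal $d_2$ is bounded by $k_P\nu$ and vanishes outside a fraction $O(\nu)$ of the period. Its RMS value is therefore $O(\nu^{3/2})$. It changes sign under a shift by half a period, so all its frequencies are at least $\nu$. It contributes $O(\nu^{3/2})$ to the RMS value of $\dot e_0$, and $O(\nu^{1/2})$ to that of $e_0$.

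The signal $w_1$ consists of two sinusoids with frequencies $\Omega\pm\nu$ and amplitudes tending to $\beta k_I/4$. Since $m_2\to\infty$, we have $\Xi(\Omega\pm\nu)\to\Omega-2k_I/\Omega$. Hence $E_0$ tends to a positive limit and $\rho_0\to\lambda/\Omega<\delta$. Any sufficiently large $j$ proves the theorem. ∎

## References

[1] T. Staessens, T. Lefebvre and G. Crevecoeur, "Adaptive control of a mechatronic system using constrained residual reinforcement learning," arXiv:2110.02566, 2021.

[2] T. Johannink et al., "Residual reinforcement learning for robot control," *Proc. ICRA*, 2019.

[3] T. Silver, K. Allen, J. Tenenbaum and L. Kaelbling, "Residual policy learning," arXiv:1812.06298, 2018.

[4] J. Kim, J. Kwon, H. S. Kim, T. Seo and H.-T. Seo, "Stability-aware residual reinforcement learning framework for robotic manipulator disturbance compensation," arXiv:2609.21307, 2026.

[5] R. Cheng, A. Verma, G. Orosz, S. Chaudhuri, Y. Yue and J. W. Burdick, "Control regularization for reduced variance reinforcement learning," *Proc. ICML*, 2019.

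[6] M. Nobar, A. Rupenyan, J. Lygeros and J. Keller, "Residual reinforcement learning for visual servo control with zero-shot sim-to-real transfer," arXiv:2611.19318, 2026.

[7] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Parts I and II," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[8] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[9] Y. Wang and S. Boyd, "Performance bounds for linear stochastic control," *Syst. Control Lett.*, vol. 58, 2009.

[10] P. S. Harvey, H. P. Gavin, J. T. Scruggs and J. M. Rinker, "Determining the physical limits on semi-active control performance: a tutorial," *Struct. Control Health Monit.*, vol. 21, 2014.

[11] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

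[12] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[13] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.
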